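# Intervention Simulation: The Price of an Unperformed Experiment in Factor Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An identification theorem says that the law of an unperformed experiment is determined by the laws of performed ones. It does not say how much data is needed to stand in for the missing experiment. We answer this question for interventional factor models with sparse graphs and bounded log-potentials, analytic in any continuous variables. Every identified regime can be *simulated*: a draw of all $m$ variables, correct to total variation $\varepsilon$, can be produced from $\chi\cdot\mathrm{polylog}(m/\varepsilon)$ samples of each training regime. Here $\chi$ is a susceptibility of the target. It is bounded under weak dependence and is always $O(m)$. Neither overlap between regimes nor rapid mixing is assumed, and the sample can be exponentially smaller than is needed to estimate the target law. Consequently, $O(\log m)$ fixed experiments can replace any adaptive experimental program, and conformal prediction for unseen regimes needs no likelihood ratios. In the worst case, linear dependence on $\chi$ is necessary for every design.

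## 1 Introduction

A laboratory that has tested a few combinations of perturbations would like to avoid testing the rest. Bravo-Hermsdorff, Watson, Yu, Zeitler and Silva [1] introduced the *interventional factor model* (IFM) to say when this is possible. If each intervention changes known factors of the joint density, an unseen regime can often be written as a product of powers of the training densities.

That result concerns populations. With finite data, three difficulties remain. A regime that combines many interventions may be almost singular to every training regime, so reweighting fails. Fitting the model avoids reweighting, but estimating even $m$ independent binary variables to total variation $\varepsilon$ takes order $m/\varepsilon^2$ samples [2]. Finally, the conformal guarantee in [1] uses the true density ratios between regimes, which the laboratory does not have.

We ask whether the recorded data can be converted into data that no test can tell apart from the missing experiment, and at what rate. Such a conversion transfers every finite-sample guarantee available for the real experiment. We show that it is possible, at a rate controlled by the strength of collective fluctuations in the target. The distance between the target and the training regimes does not enter.

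We make four contributions. (1) We prove that every identified regime of a regular IFM can be simulated at a cost nearly linear in its susceptibility, and otherwise polylogarithmic in dimension and accuracy. (2) We prove lower bounds showing that this dependence is necessary. (3) As the main tool, we prove entropy contraction for a Markov chain that sees the factors of a graphical model only through noisy unbiased estimates. (4) We deduce a universal design of logarithmic size, and predictive intervals that use no weights.

## 2 Problem Statement

**Background and notation.** Following [1], a regime is a vector $\sigma\in\Sigma=\prod_{j=1}^d\{0,\dots,\aleph_j-1\}$. Under $\sigma$, the vector $X=(X_1,\dots,X_m)$ has density

$$p(x;\sigma)\propto\prod_{k=1}^l f_k(x_{S_k};\sigma_{F_k}).$$

The structure, consisting of the nonempty sets $S_k\subseteq[m]$ and the sets $F_k\subseteq[d]$, is known. The positive potentials $f_k$ are unknown. Each $X_i$ takes values in $[0,1]$, or in a finite subset of it that contains $0$ and another point. Densities refer to the uniform probability measure. The outcome $Y$ is a known function of $X$, such as a coordinate.

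**Data assumptions.** We observe independent samples from each regime in $\Sigma_{\rm train}\subseteq\Sigma$. An IFM is *regular*, with parameters $(\Delta,B)$, if two conditions hold.

* **(R1)** The sets $S_k$ and $F_k$ and the finite alphabets have at most $\Delta$ elements, every $\aleph_j\le\Delta$, and every $i$ lies in at most $\Delta$ of the sets $S_k$.
* **(R2)** With its discrete arguments fixed, $\log f_k$ extends holomorphically, with modulus at most $B$, to the region where each continuous argument is within distance $1/B$ of $[0,1]$.

For discrete variables, (R2) says only that $|\log f_k|\le B$. A single intervention may act on any number of factors. Throughout, $c$ and $C$ denote positive constants that depend only on $(\Delta,B)$ and may change between occurrences.

A target $\sigma^\star$ is *identified* if any two regular IFMs with the given structure that agree on $\Sigma_{\rm train}$ also agree at $\sigma^\star$. This includes every regime covered by Theorems 3.1 and 3.2 of [1]. We write $p^\star=p(\cdot\,;\sigma^\star)$.

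**Susceptibility.** Let $h=(h_1,\dots,h_l)$ consist of bounded functions $h_k(x_{S_k})$. Put

$$H=\sum_k h_k,\qquad |h|_\infty=\max_k\|h_k\|_\infty,\qquad |h|_2^2=\sum_k\|h_k\|_\infty^2 .$$

We call $p^h\propto p\,e^{H}$ a *tilt* of $p$ of size $|h|_\infty$, and define

$$\chi_0(p)=\sup_{|h|_2\le1}\operatorname{Var}_p H,\qquad \chi_r(p)=\sup_{|h|_\infty\le r}\chi_0(p^h).$$

Two bounds give the scale.

* By independence and Cauchy–Schwarz, $\chi_r(p^\star)$ is at most the largest number of factors in a connected component of the factor graph on $X$. In particular, $\chi_r(p^\star)\le l\le\Delta m$.
* Suppose the Dobrushin influence matrix of $p^\star$ has row sums at most $1-a$. Then $\operatorname{Var}H\le a^{-1}\sum_i\mathbb E\operatorname{Var}(H\mid X_{-i})$ by [3], so $\chi_0\le\Delta^2/a$. A tilt of size $r$ changes the row sums by at most $4\Delta^3r$. Hence $\chi_r\le2\Delta^2/a$ for $r=a/(8\Delta^3)$, whatever the value of $m$.

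**Problem statement.** A *simulator* is a randomized map from the training data to a point $\widetilde X$. It may depend on the structure, the regimes and stated bounds, but not on the potentials. Its *error* is the total variation distance between the law of $\widetilde X$ and $p^\star$. The smallest achievable worst-case error is the deficiency of Blackwell and Le Cam [4, 5]. We seek the sample size that makes it at most $\varepsilon$.

**Scope and limitations.** The law of $\widetilde X$ includes the randomness of the training data, and each new draw consumes new data. The results concern sample cost. The simulator must also draw from explicitly given factor models, which can be computationally hard under strong dependence. The constants and the exponent of the logarithm grow quickly with $\Delta$ and are not optimized.

## 3 Interventional Factor Model: Simulation

**Simulation: preliminaries.** Consider a single discrete $X$ with a uniform baseline, and two interventions that act on separate factors. If $p_1$ and $p_2$ are the single-intervention laws, the double intervention has law $p^\star\propto p_1p_2$. Drawing from the normalized product of two histograms is biased.

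Suppose instead that we already hold a candidate $x$. Take a Poisson$(t)$ number of samples from each regime, *add $x$ to both histograms*, and draw the next candidate from their normalized product. Given $x$, the probability of obtaining histograms $u_1,u_2$ is a term free of $x$, multiplied by

$$\frac{u_1(x)}{p_1(x)}\cdot\frac{u_2(x)}{p_2(x)} .$$

If $x\sim p^\star$, the unknown denominators cancel, and the conditional law of $x$ given the histograms is proportional to $u_1u_2$. The update is therefore a Gibbs step. It preserves $p^\star$ exactly, however small the batch. What must be shown is that a version of this chain converges in logarithmically many steps in high dimension, with batches far too small to estimate $p^\star$.

### 3.1 Upper Bound

**Theorem 3.1 (Simulation).** *Let $\sigma^\star$ be identified from $\Sigma_{\rm train}$. For all $\chi\ge1$ and $r,\varepsilon\in(0,1]$, there is a simulator that uses at most*

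$$C\,(\chi+r^{-2})\,\log^C\!\frac{3m}{r\varepsilon}$$

*samples of each training regime and has error at most $\varepsilon$ for every regular IFM with $\chi_r(p^\star)\le\chi$.*

All proofs are in the appendices. The choice $\chi=l$, $r=1$ is always valid, so $m\cdot\mathrm{polylog}(m/\varepsilon)$ samples per regime suffice however strong the dependence. Under Dobrushin's condition, $\mathrm{polylog}(m/\varepsilon)$ suffice.

For example, suppose each factor contains at most one intervention variable. The baseline and the single interventions then identify every combination [1]. Theorem 3.1 applies even to the regime that switches on all interventions at once.

One small design serves all targets, including targets chosen in response to earlier results.

**Corollary 3.2 (A universal experiment).** *For every structure satisfying (R1), some set of at most $C\log(2m)$ regimes identifies all of $\Sigma$. Consider any adaptive protocol that collects $K$ units from regimes of a regular IFM whose laws have $\chi_r\le\chi$. Its transcript can be reproduced to total variation $\varepsilon$ from*

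$$CK(\chi+r^{-2})\log^C\frac{3mK}{r\varepsilon}$$

*samples in total, collected in advance under those fixed regimes.*

Thus any guarantee for a bandit algorithm, a Bayesian optimization routine or a sequential test also holds offline, at the stated overhead and with an extra failure probability $\varepsilon$.

### 3.2 Lower Bounds

A tilt of an IFM replaces each $f_k$ by $f_ke^{h_k}$ in all regimes.

**Theorem 3.3 (Susceptibility is necessary).** *Let the variables be discrete and $r\in(0,1]$. Call a simulator accurate if its error is at most $r/(160\,l)$, and let $N$ be its total sample size.*

*i) Fix any IFM with $\chi_r(p^\star)\ge1$. A simulator that is accurate on all its tilts of size at most $2r$ has*

$$N\ \ge\ \frac{\chi_r(p^\star)}{25\,\max_{\sigma\in\Sigma_{\rm train}}\chi_r(p(\cdot\,;\sigma))}.$$

*ii) For every even $s$ with $8\le s\le m$, there is a regular binary IFM, with $\Delta=4$ and $B$ an absolute constant, in which every tilt of every regime has $\chi_0\le5s/2$ and the following holds. For every allocation of $N<s/200$ samples among the regimes, there is a target for which no simulator is accurate on all tilts of size at most $r$.*

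Part ii) and Corollary 3.2 determine the worst-case price of one synthetic unit, up to logarithms, at every level of susceptibility. Part i) is local. On the same neighborhood, Theorem 3.1 gives a cost of $\chi_{3r}(p^\star)+r^{-2}$ per regime, up to logarithms. When the training regimes are few and have bounded susceptibility, and $r$ is fixed, the two bounds differ only in logarithms and in the radius.

Neither regularity condition can simply be dropped.

**Proposition 3.4.** *There are IFMs with bounded log-potentials, and targets identified by the baseline and single interventions, for which the following hold. i) If one factor violates (R1), determining the sign of $\mathbb E[Y;\sigma^\star]$ with probability $2/3$ can require $e^{\Omega(m)}$ samples. ii) If the potentials are merely measurable, no sample size suffices, even with $m=2$. In both cases $|Y|=1$ and $|\mathbb E[Y;\sigma^\star]|\ge1/2$.*

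## 4 Sampling Algorithms

**From data to random factors.** The first stage writes $p^\star\propto\prod_k w_k(x_{S_k})$, where each $w_k$ is a bounded product of powers of one-variable conditional densities from the training regimes. It then builds random functions $\xi_k$ whose means are proportional to $w_k$, up to an exponentially small error. A single sample serves many factors at once, because variables that share no factor are independent given the others. Appendix B gives the construction.

**From random factors to a draw.** Suppose we can generate independent copies of random functions $\xi_k(x_{S_k})$ with values in $[\omega,1]$, where $\omega>0$. Each $\xi_k$ is constant on the cells of a fixed finite partition, and there are $D$ cells over all $k$. Put $\bar w_k=\mathbb E\xi_k$ and $\bar p\propto\prod_k\bar w_k$. For positive functions $u=(u_1,\dots,u_l)$, put $P_u\propto\prod_k u_k$. One step of the chain $\mathcal K_t$ from $x$ is:

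1. For each $k$, draw copies of $\xi_k$, accepting each with probability $\xi_k(x_{S_k})$, until one is accepted.
2. Let $U_k$ be the accepted copy plus the sum of a Poisson$(t)$ number of further copies, independently for each $k$.
3. Draw the new state from $P_U$.

The accepted copy plays the role of the point added to the histogram in Section 3.

**Theorem 4.1 (Entropy contraction).** *The law $\bar p$ is stationary for $\mathcal K_t$. Let $r\in(0,1]$, $\Lambda\ge\max\{\chi_r(\bar p),2/r\}$ and $t\ge4/(r\omega)$. If $\log(d\nu/d\bar p)$ is bounded, then*

$$\mathrm{KL}(\nu\mathcal K_t\,\|\,\bar p)\le\frac{8\Lambda}{\omega^2t}\,\mathrm{KL}(\nu\,\|\,\bar p)+\frac{96\,lD}{r^2\omega^3}\,e^{-r^2\omega t/48}.$$

This holds on an arbitrary factor graph. Each fitted model $P_U$ may be almost singular to $\bar p$. Even so, a batch of size about $\Lambda+r^{-2}\log(lD/\varepsilon)$ halves the divergence at each step, up to a negligible remainder.

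Apart from logarithmically many draws in step 3, the resulting simulator runs in time polynomial in the size of its input.

**Unknown susceptibility.** The data can supply the value of $\chi$.

**Corollary 4.2.** *Let $\sigma^\star$ be identified in a regular IFM. From $Cr^{-2}\log^C(3m/(r\varepsilon))$ samples of each training regime, one can form a statistic $\widehat\chi$ such that $\chi_r(p^\star)\le\widehat\chi\le\chi_{3r}(p^\star)$ with probability at least $1-\varepsilon$. Applying Theorem 3.1 to fresh data with $\chi=\max\{1,\widehat\chi\}$ gives error at most $2\varepsilon$.*

We do not claim that $\widehat\chi$ is easy to compute. Any upper bound on it preserves the error guarantee.

**Predictive coverage.** Synthetic units can serve directly as a calibration set.

**Corollary 4.3.** *In the setting of Theorem 3.1, let $\alpha\in(0,1)$ and $K\ge1/\alpha$. Generate outcomes $\widetilde Y_1,\dots,\widetilde Y_K$ from disjoint data, each with error $\varepsilon/K$. Let $\widehat\mu$ be any prediction fitted on other data, and let $\widehat\tau$ be the $\lceil(K+1)(1-\alpha)\rceil$-th smallest of the values $|\widetilde Y_j-\widehat\mu|$. The outcome $Y^\star$ of a real unit under $\sigma^\star$ satisfies*

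$$\mathbb P(Y^\star\in\widehat\mu\pm\widehat\tau)\ge1-\alpha-\varepsilon .$$

*If $Y^\star$ has no atoms, this probability is at most $1-\alpha+1/(K+1)+\varepsilon$.*

## 5 Related Work

The model and the question come from [1]. Other guarantees for unseen combinations identify them under additive latent shifts [6], or estimate mean outcomes under low rank and sparsity [7]. Acharya et al. [8] learn causal Bayesian networks from logarithmically many interventions, using polynomially many samples. Abbeel, Koller and Ng [9] learn sparse factor graphs with polynomially many samples. We borrow their expression of canonical potentials through Markov blankets. The weighted conformal method used in [1] is due to Tibshirani et al. [10].

Generating samples can be cheaper than learning, as Bernoulli factories [11] and sample amplification [12] show. Fotakis, Kalavasis and Tzamos [13] produce exact draws from conditional samples, at a cost polynomial in the number of states, which here would be exponential in $m$. For discrete variables and designs containing every local pattern of interventions, one could also run single-site Gibbs sampling by looking up samples with a matching blanket, in the spirit of texture resampling [14]. That costs the mixing time. In the model of Theorem 3.3 ii) the mixing time is exponential in $s$, while our cost is nearly linear.

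The stationarity of $\mathcal K_t$ is an instance of the pseudo-marginal and particle Gibbs principle [15, 16], which has been applied node by node to random fields [17]. Lin, Smith and Zhao [18] bound the error of noisy Gibbs samplers under strong spatial mixing. The closest convergence result is that of Karjalainen, Lee, Singh and Vihola [19]. They prove logarithmic mixing of a conditional particle filter with boundedly many particles, for strongly mixing hidden Markov models. Theorem 4.1 concerns a different chain, and covers every graph and every strength of dependence.

Susceptibility is a version of spectral independence [20]. Our proof follows the localization method of Chen and Eldan [21], who control entropy through covariance bounds on tilts. In our argument, the localization parameter is the amount of data.

## 6 Conclusion

In a regular IFM, identification of a regime implies that its data can be manufactured from the data already collected. The cost per unit is at most the susceptibility of the target, up to logarithms, and no design improves on this in the worst case. Open problems include: *i)* the local price when the training regimes also have large susceptibility; *ii)* the correct power of the logarithm; and *iii)* sharp rates for potentials of finite smoothness.

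## A Proof of Entropy Contraction

We write $\xi_k(x)$ for $\xi_k(x_{S_k})$, and $PF$ for the mean of $F$ under $P$. Let $\varphi=d\nu/d\bar p$.

**Step 1: the posterior.** Fix $x$. The accepted copy has density $\xi_k(x)/\bar w_k(x)$ with respect to the law of $\xi_k$. Condition on $j$ copies being added, and let $T=\xi^{(0)}+\dots+\xi^{(j)}$ be a sum of ordinary copies. By exchangeability, for bounded $\psi$,

$$\mathbb E[\psi(U_k)\mid x,j]=\frac{\mathbb E[\xi^{(0)}(x)\psi(T)]}{\bar w_k(x)}=\frac{\mathbb E[T(x)\psi(T)]}{(j+1)\,\bar w_k(x)} .$$

So the law of $U$ given $x$ has density $\prod_k u_k(x)/\bar w_k(x)$ with respect to a measure that does not depend on $x$. If $X\sim\bar p$, the law of $X$ given $U=u$ is therefore $P_u$. This proves stationarity.

Let $Q_t^\nu$ and $Q_t^{\bar p}$ be the laws of $U$ when $X\sim\nu$ and when $X\sim\bar p$. Then

$$\frac{dQ^\nu_t}{dQ^{\bar p}_t}(u)=g(u):=P_u\varphi .$$

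The function $g$ does not depend on $t$, and $\log g$ is bounded. When $X\sim\nu$, the posterior is $\nu_u=\varphi P_u/g(u)$. From now on, $\mathbb E$ refers to $X\sim\nu$. Put $I(t)=\mathrm{KL}(Q_t^\nu\|Q_t^{\bar p})=\mathbb E\log g(U)$. Data processing and the chain rule give

$$\mathrm{KL}(\nu\mathcal K_t\|\bar p)\le I(t),\qquad \mathbb E\,\mathrm{KL}(\nu_U\|P_U)=\mathrm{KL}(\nu\|\bar p)-I(t)\le \mathrm{KL}(\nu\|\bar p).\tag{1}$$

**Step 2: differentiating in the batch size.** As $t$ increases, $U$ is a compound Poisson process in which each component receives a fresh copy of $\xi_k$ at rate one. For bounded measurable $\psi$ and either law of $X$, the derivative of the mean of $\psi(U)$ is thus the mean of $\sum_k[\psi(U+\xi_k)-\psi(U)]$. Here $\xi_k$ is independent of $U$ and is added to component $k$ only.

Put $\gamma_k=g(U+\xi_k)/g(U)$. Taking $\psi=\log g$ gives $I'(t)=\sum_k\mathbb E\log\gamma_k$. The mean of $g$ under $Q_t^{\bar p}$ equals one for all $t$, so taking $\psi=g$ there gives $\sum_k\mathbb E(\gamma_k-1)=0$. Hence

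$$-I'(t)=\sum_k\mathbb E[\gamma_k-1-\log\gamma_k].$$

Let $a_k=\xi_k/U_k\ge0$. Since $P_{U+\xi_k}\propto(1+a_k)P_U$, we have $\gamma_k=(1+\nu_Ua_k)/(1+P_Ua_k)$. The inequality $\gamma-1-\log\gamma\le(\gamma-1)^2/\gamma$ now yields

$$-I'(t)\le\mathbb E\sum_k(\nu_Ua_k-P_Ua_k)^2 .\tag{2}$$

**Step 3: typical batches.** Call $u$ *typical* if $|\log(u_k/(t\bar w_k))|\le r/2$ on every cell. Then $P_u$ is a tilt of $\bar p$ of size at most $r/2$, and $u_k\ge t\omega/2$.

Fix a typical $u$ and any values of $\xi_1,\dots,\xi_l$. The functions $b_k=(t\omega/2)a_k$ take values in $[0,1]$. Set

$$v_k=\nu_ub_k-P_ub_k,\qquad h_k=v_kb_k/\Lambda .$$

Then $|h|_\infty\le r/2$ and $|h|_2^2\le\|v\|^2/\Lambda^2$. For $\theta\in[0,1]$, the second derivative of $\log P_ue^{\theta H}$ is the variance of $H$ under a tilt of $\bar p$ of size at most $r$. It is therefore at most $\|v\|^2/\Lambda$. The Donsker–Varadhan inequality gives

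$$\mathrm{KL}(\nu_u\|P_u)\ge\nu_uH-\log P_ue^{H}\ge\nu_uH-P_uH-\frac{\|v\|^2}{2\Lambda}=\frac{\|v\|^2}{2\Lambda}.$$

For typical $u$, the sum in (2) is thus at most $8\Lambda(t\omega)^{-2}\,\mathrm{KL}(\nu_u\|P_u)$.

**Step 4: atypical batches.** We always have $0\le a_k\le1/\omega$, so the sum in (2) is at most $l/\omega^2$.

On a given cell, the sum of the added copies has mean $\mu=t\bar w_k\ge t\omega\ge4/r$. Its jumps lie in $[0,1]$, so its moment generating function is at most that of a Poisson$(\mu)$ variable. It therefore lies within $r\mu/4$ of $\mu$, except with probability $2e^{-r^2\mu/48}$. The accepted copy adds at most $1\le r\mu/4$. Since $[1-r/4,1+r/2]\subseteq[e^{-r/2},e^{r/2}]$, the batch is atypical with probability at most $2De^{-r^2\omega t/48}$.

Combining Steps 3 and 4 with (1) and (2),

$$-I'(t)\le\frac{8\Lambda}{\omega^2t^2}\,\mathrm{KL}(\nu\|\bar p)+\frac{2lD}{\omega^2}\,e^{-r^2\omega t/48}.$$

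As $t\to\infty$, $U/t\to\bar w$ almost surely. So $g(U)\to1$, and $I(t)\to0$ by bounded convergence. Integrating from $t$ to infinity and using (1) proves Theorem 4.1. $\square$

## B Proof of the Simulation Theorem

**Definitions and notation.** Let $\partial i$ be the set of other variables that share a factor with $i$, so that $|\partial i|\le\Delta^2$. Let $\rho_i^\sigma(y\mid z)$ be the conditional density of $X_i=y$ given $X_{\partial i}=z$ in regime $\sigma$.

Call a function *tame* if it takes values in $[1/C,C]$ and extends holomorphically, with modulus at most $C$, to within distance $c$ in each continuous coordinate. Each $\rho_i^\sigma$ is tame. Indeed, its numerator is a product of at most $\Delta$ potentials. Its denominator is holomorphic, bounded, and at least $e^{-\Delta B}$ at real points, so Cauchy's estimates keep it away from zero nearby.

Let $\kappa\ge C$ be an integer. We write $\delta$ for any bound of the form $Ce^{-c\kappa}$. Multiplying such a bound by $\kappa^C$ gives another one.

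For $|A|\le\Delta^2+1$, let $\mathcal V_A$ be the space of functions of $x_A$ that are polynomials of degree at most $\kappa$ in each continuous coordinate. Products of normalized Legendre polynomials and normalized indicators form an orthonormal basis $\phi_A$, whose length and uniform norm are at most $\kappa^C$. Put $\Pi_A(z,z')=\phi_A(z)^\top\phi_A(z')$.

By Bernstein's theorem [22], applied in each coordinate, the Chebyshev coefficients of a tame function decay geometrically. So a tame function of $x_A$ is uniformly within $\delta$ of $\mathcal V_A$, and hence within $\delta$ of its orthogonal projection.

### B.1 Local factors

**Lemma B.1.** *If $\sigma^\star$ is identified, then $p^\star\propto\prod_k w_k(x_{S_k})$ with each $w_k$ tame. Moreover, $w_k(x_{S_k})$ is a product of at most $C$ terms $\rho_i^\sigma(y\mid z)^q$, where $i\in S_k$, $\sigma\in\Sigma_{\rm train}$, $|q|\le C$, and each coordinate of $(y,z)$ is $0$ or a coordinate of $x_{S_k}$. The form of this product does not depend on the potentials, and at most $C$ regimes occur with any given $i$.*

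*Proof.* Fix $i$, and let $\mathcal L_i$ be the space of functions $L(\sigma)=\sum_{k:\,i\in S_k}c_k(\sigma_{F_k})$.

Suppose $L\in\mathcal L_i$ vanishes on $\Sigma_{\rm train}$. After rescaling $L$, the potentials $f_k=\exp(c_k(\sigma_{F_k})x_i)$ for $S_k\ni i$, and $f_k=1$ otherwise, define a regular IFM. It is uniform in every training regime, as is the IFM with constant potentials. Identification forces $L(\sigma^\star)=0$. By linear duality, there are numbers $q^i_\sigma$ with

$$L(\sigma^\star)=\sum_{\sigma\in\Sigma_{\rm train}}q^i_\sigma\,L(\sigma)\qquad\text{for all }L\in\mathcal L_i.\tag{3}$$

At most $\Delta^2$ intervention variables enter $\mathcal L_i$. Keep one training regime for each pattern of these variables that occurs. Then (3) is a solvable linear system of bounded size with entries in $\{0,1\}$. There are finitely many such systems, so we may take $q^i$ with at most $C$ nonzero entries, each of size at most $C$.

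Let $x^E$ be $x$ with the coordinates outside $E$ set to $0$, and define

$$\Phi_A(x)=\sum_{E\subseteq A}(-1)^{|A\setminus E|}\log p^\star(x^E).$$

Möbius inversion gives $\log p^\star=\sum_A\Phi_A$. For nonempty $A$, only factors with $S_k\supseteq A$ contribute to $\Phi_A$. Assign each nonempty $A$ that lies in some $S_k$ to one such $k$, and let $\log w_k$ be the sum of the $\Phi_A$ assigned to $k$. This is a signed sum of boundedly many log-potentials, so $w_k$ is tame.

Finally, choose $i\in A$ and pair each $E\subseteq A\setminus\{i\}$ with $E\cup\{i\}$. This writes $\Phi_A$ as a signed sum of the values at $\sigma^\star$ of the functions

$$\sigma\mapsto\log\frac{p(x^{E\cup\{i\}};\sigma)}{p(x^E;\sigma)}=\log\rho_i^\sigma(x_i\mid x^E_{\partial i})-\log\rho_i^\sigma(0\mid x^E_{\partial i}).$$

Each of these lies in $\mathcal L_i$, so (3) gives the stated product. $\square$

### B.2 Independent coins from dependent data

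Fix a constant $R\ge2$ such that all $\rho_i^\sigma$ and $w_k$ take values in $[2/R,R/2]$. A *request for variable $i$* names a point $(y,z)$ and one of the regimes $\sigma$ that occur with $i$ in Lemma B.1. An *ideal coin* answers it with a fresh Bernoulli variable of mean $\rho_i^\sigma(y\mid z)/R$.

**Lemma B.2.** *A procedure that makes at most $J$ adaptive requests for each variable can be run on $J\kappa^C$ samples of each training regime. The law of its output differs from that under ideal coins by at most $mJ\delta$ in total variation.*

*Proof.* Color the variables with $\Delta^2+1$ colors so that no factor contains two variables of the same color. In each regime, give each color $J$ disjoint blocks of $b$ samples, where $b$ is a sufficiently large power of $\kappa$. The $j$-th request for variable $i$ uses the $j$-th block of the color of $i$, in the requested regime.

In each block, call the entries of the block's color *responses* and the other entries *covariates*. Given all covariates, the responses are independent, with densities $\rho_i^\sigma(\cdot\mid X_{\partial i})$. A request for $i$ will read only the responses of variable $i$ in its block, so no response is read twice.

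Consider a block and a variable $i$ of its color. Write $(y_s,z_s)_{s\le b}$ for the values of $(X_i,X_{\partial i})$, and put

$$G=\frac1b\sum_s\phi_{\partial i}(z_s)\phi_{\partial i}(z_s)^\top .$$

At most $\Delta^3$ factors meet $\partial i$, so $X_{\partial i}$ has density at least $c_0=e^{-2B\Delta^3}$. Hence $\mathbb EG\succeq c_0I$. Hoeffding's inequality for each entry gives $G\succeq(c_0/2)I$, except with probability $e^{-\kappa}$. At most $CmJ$ such matrices can be used. Condition on covariates for which all of them satisfy this bound. Otherwise the answers may be arbitrary.

To answer a request at $(y,z)$, compute

$$\widehat\rho=\frac1b\sum_s\phi_{\partial i}(z)^\top G^{-1}\phi_{\partial i}(z_s)\;\Pi_{\{i\}}(y,y_s).$$

Given the covariates and the history, the summands are independent. They are bounded by $\kappa^C$, with $C$ not depending on $b$. The conditional mean of $\widehat\rho$ is a linear functional of $\rho_i^\sigma$, of norm at most $\kappa^C$ for the uniform norm. On $\mathcal V_{\{i\}\cup\partial i}$ this functional equals evaluation at $(y,z)$, because both the projection and the least-squares weights reproduce polynomials. The conditional bias is therefore at most $\delta$.

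By Hoeffding's inequality, $\widehat\rho\in[0,R]$ except with probability $e^{-\kappa}$. Clipping it to this interval changes its mean by at most $\delta$. Answer with a Bernoulli variable whose mean is the clipped value divided by $R$.

Given the covariates and the history, each answer is now within $\delta$ of an ideal coin. Coupling the at most $mJ$ answers in turn proves the lemma. $\square$

### B.3 Random factors

**Lemma B.3.** *Let $\omega=R^{-2}$. With $\kappa^C$ ideal coins for variables in $S_k$, one can generate a random function $\xi_k$ with values in $[\omega,1]$, constant on the cells of a fixed partition of size at most $e^{C\kappa}$, such that $\|\log\mathbb E\xi_k-\log(w_k/R)\|_\infty\le\delta$.*

*Proof.* A coin has mean $\beta\in[2R^{-2},1/2]$. From $\kappa$ flips, form

$$\sum_{j=0}^{\kappa}(-1)^j\binom qj\,\mathbf 1\{\text{the first }j\text{ flips are }0\}.$$

Its mean is a partial sum of the binomial series for $(1-(1-\beta))^q=\beta^q$. For $j\ge1$ we have $|\binom qj|\le(ej)^{|q+1|}$. So for $|q|\le C$, this estimate of $\beta^q$ is bounded by $\kappa^C$ and has bias at most $\delta$. Multiply independent estimates, and the known powers of $R$, as Lemma B.1 prescribes. At any requested point $z$, this gives an estimate $\widehat w_k(z)$ of $w_k(z)$ with bounds of the same form.

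Draw independent uniform points $Z_1,\dots,Z_M$, estimate $w_k$ at each with fresh coins, and set

$$\eta(z)=\frac1M\sum_{s=1}^M\widehat w_k(Z_s)\,\Pi_{S_k}(z,Z_s).$$

The mean of $\eta$ is uniformly within $\delta$ of the projection of $w_k$, and hence of $w_k$. Take $M$ to be a sufficiently large power of $\kappa$. For each fixed $z$, Hoeffding's inequality gives $\eta(z)\in[1/R,R]$ except with probability $e^{-\kappa}$. Clipping to this interval changes the mean by at most $\delta$.

Let $\xi_k(z)$ be $1/R$ times the clipped value of $\eta$, evaluated after rounding the continuous coordinates of $z$ down to multiples of $2^{-\kappa}$. Tame functions are $C$-Lipschitz, so rounding adds a bias of at most $\delta$. All the quantities are bounded below, so the bound passes to logarithms. $\square$

### B.4 Proof of Theorem 3.1

We may assume $\chi\le l$. Take $\kappa=\lceil C_0\log(3m/(r\varepsilon))\rceil$, where $C_0\ge1$ is chosen last. First suppose the coins are ideal, and use the random factors of Lemma B.3.

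The law $\bar p\propto\prod_k\mathbb E\xi_k$ is a tilt of $p^\star$ of size at most $\delta$. For large $C_0$, we have $\delta\le\min\{r/2,\varepsilon/(8l)\}$. Therefore

$$\mathrm{TV}(\bar p,p^\star)\le2l\delta\le\varepsilon/4,\qquad\chi_{r/2}(\bar p)\le\chi .$$

Apply Theorem 4.1 with radius $r/2$, with $\Lambda=\max\{\chi,4/r\}$, and with $t=\lceil C_1(\chi+\kappa r^{-2})\rceil$. Since $D\le le^{C\kappa}$, a constant $C_1$ that does not depend on $C_0$ ensures

$$\mathrm{KL}(\nu\mathcal K_t\|\bar p)\le\tfrac12\mathrm{KL}(\nu\|\bar p)+\varepsilon^2/32 .$$

Start the chain from the uniform law and run it for $\kappa$ steps. The densities of $\bar p$ and of every $P_U$ lie in $[\omega^l,\omega^{-l}]$. So the theorem applies at each step, and the initial divergence is at most $l\log(1/\omega)$. The final divergence is at most

$$2^{-\kappa}l\log(1/\omega)+\varepsilon^2/16\le\varepsilon^2/8 .$$

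By Pinsker's inequality, the final state is within $\varepsilon/4$ of $\bar p$.

Stop with an arbitrary output if some factor needs more than $3t$ copies in some step. The Poisson count exceeds $2t$ with probability at most $e^{-t/3}$. The rejection stage needs more than $t$ copies with probability at most $e^{-\omega t}$. Stopping thus has probability at most $l\kappa(e^{-t/3}+e^{-\omega t})\le\varepsilon/4$.

Each variable lies in at most $\Delta$ factors, so the stopped procedure makes at most $J=t\kappa^C$ requests for each variable. By Lemma B.2, it can be run on $J\kappa^C\le C(\chi+r^{-2})\kappa^C$ samples of each regime. The additional error is $mJ\delta\le Cm^2r^{-2}e^{-c\kappa}$, which is at most $\varepsilon/4$ for large $C_0$. The four errors sum to at most $\varepsilon$. $\square$

## C Proofs of the Corollaries

**Proof of Corollary 3.2.** The factors containing $i$ involve at most $\Delta^2$ intervention variables. These have at most $C$ joint patterns, each of probability at least $c$ under a uniform regime. By a union bound, $C\log(2m)$ independent uniform regimes contain every pattern for every $i$ with positive probability. Fix such a design.

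Every full conditional of every regime is then a full conditional of some training regime. A positive continuous density is determined by its full conditionals, so all regimes are identified.

Answer each of the protocol's $K$ queries by Theorem 3.1, with fresh data and error $\varepsilon/K$. Coupling the answers in turn bounds the error of the transcript by $\varepsilon$. $\square$

**Proof of Corollary 4.2.** Take $\kappa$ as in Appendix B.4. Average $C\kappa r^{-2}$ copies of each $\xi_k$, and let $\widehat p$ be the normalized product of the averages. By Hoeffding's inequality over the $D$ cells, together with Lemmas B.2 and B.3, $\widehat p$ is a tilt of $p^\star$ of size at most $r$ with probability at least $1-\varepsilon$. On that event, $\widehat\chi=\chi_{2r}(\widehat p)$ lies between $\chi_r(p^\star)$ and $\chi_{3r}(p^\star)$. Now apply Theorem 3.1 conditionally on $\widehat\chi$. $\square$

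**Proof of Corollary 4.3.** Condition on $\widehat\mu$. The law of $(\widetilde Y_1,\dots,\widetilde Y_K,Y^\star)$ is within $\varepsilon$ of that of $K+1$ independent outcomes under $\sigma^\star$. For such outcomes, the rank of the last score is uniform when ties are broken at random. This gives the lower bound. Without atoms there are no ties, which gives the upper bound. $\square$

## D Proofs of the Lower Bounds

**Lemma D.1.** *Suppose a simulator uses $n_\sigma$ samples of regime $\sigma$ and is accurate on all tilts of size at most $r$ of a discrete IFM. If $|h|_2\le1$ and $V:=\operatorname{Var}_{\sigma^\star}H\ge1$, then*

$$\mathcal I:=\sum_\sigma n_\sigma\operatorname{Var}_\sigma H\ \ge\ V/25 .$$

*Proof.* We use the Hammersley–Chapman–Robbins argument. Note that $|H|\le\sqrt l$. Put $\varepsilon=r/(160\,l)$ and $\theta=r/(4\sqrt l)$, so that $|\theta H|\le1/4$. Compare the IFM with its tilt by $\theta h$.

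Along the path between them, the target density stays above $e^{-1/2}p^\star$. The variance of $H$ therefore stays above $0.6V$, and the mean of $H$ increases by at least $0.6\,\theta V$. The simulator's errors reduce this gap by at most $4\varepsilon\sqrt l=\theta/10$. Hence the means of $H(\widetilde X)$ in the two models differ by at least $\theta V/2$. In the original model, the variance of $H(\widetilde X)$ is at most $V+4l\varepsilon\le2V$.

For one sample of regime $\sigma$, the likelihood ratio between the models has variance

$$\frac{\operatorname{Var}_\sigma(e^{\theta H})}{(\mathbb E_\sigma e^{\theta H})^2}\le e\,\theta^2\operatorname{Var}_\sigma H .$$

For the whole data set, its variance is thus at most $\exp(e\theta^2\mathcal I)-1$. By Cauchy–Schwarz,

$$\theta^2V^2/4\le2V\,\big(\exp(e\theta^2\mathcal I)-1\big).$$

Since $\theta^2V\le1/16$, we get $e\theta^2\mathcal I\ge\log(1+\theta^2V/8)\ge\theta^2V/9$. Finally, $9e<25$. $\square$

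**Proof of Theorem 3.3.** For i), the suprema defining $\chi_r(p^\star)$ are attained, by compactness. Apply Lemma D.1 at the maximizing tilt, in the maximizing direction. At that tilt, $\operatorname{Var}_\sigma H\le\chi_r(p(\cdot\,;\sigma))$ for every training regime.

For ii), there is an absolute $c_0>0$ such that, for every even $s\ge8$, some cubic graph on $s$ vertices has at least $c_0|A|$ edges leaving each set $A$ with $|A|\le s/2$. This follows from [23] for large $s$, and from connectedness for the remaining sizes.

Recode the variables and $s$ binary interventions as signs. Put the factor $\exp(\beta\sigma_i\sigma_jx_ix_j)$, with $\beta=4/c_0$, on each edge. Put a constant unary factor on each of the $m$ variables. Every component has at most $5s/2$ factors, which gives the bound on susceptibility.

For a target $\sigma^\star$, take $H=s^{-1/2}\sum_{i\le s}\sigma_i^\star x_i$, so that $|h|_2=1$. Under $\sigma^\star$, the signs $z_i=\sigma_i^\star x_i$ form a ferromagnetic Ising model. If $|\sum_i z_i|\le s/2$, then at least $c_0s/4$ edges disagree. This event therefore has probability at most $2^se^{-\beta c_0s/2}\le1/2$. By symmetry $H$ has mean zero, so $V\ge s/8\ge1$.

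For a fixed regime $\sigma$, the average of $\operatorname{Var}_\sigma H$ over uniform $\sigma^\star$ equals $s^{-1}\sum_{i\le s}\operatorname{Var}_\sigma X_i\le1$. So for any allocation, some target has $\mathcal I\le N$. For that target, Lemma D.1 shows that accuracy requires $N\ge s/200$. $\square$

**Proof of Proposition 3.4.** In both examples, the training regimes are the baseline and the single interventions, and the target switches on every intervention. Each factor contains at most one intervention variable, so the target is identified by Theorem 3.1 of [1].

For i), let $X=(W_1,\dots,W_d,Y)$, with $W_i\in\{0,1\}$ and $Y\in\{\pm1\}$. Let $A=\{\sum_iw_i>5d/8\}$, and take

$$f_i=3^{\sigma_iw_i},\qquad f_0=1+0.9\,\theta\,y\,\mathbf 1_A,\qquad\theta=\pm1 .$$

The $W_i$ are independent in every regime. By Hoeffding's inequality, $A$ has probability at most $\frac32e^{-d/32}$ in each training regime, and at least $1-e^{-d/32}$ in the target. For large $d$, the target mean of $Y$ is therefore close to $0.9\,\theta$. But the laws of $N$ training samples under the two signs differ by at most $\frac32Ne^{-d/32}$ in total variation.

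For ii), let $X=(W,Y)\in[0,1]\times\{\pm1\}$. Cut $[0,1]$ into $M$ equal intervals. On each, let $\zeta$ be $+1$ on one half and $-1$ on the other, with independent random orientations. Take

$$f_1=(1+0.9\,y\,\zeta(w))^{\sigma_1},\qquad f_2=(1+0.9\,\theta\,\zeta(w))^{\sigma_2},\qquad\theta=\pm1 .$$

Then $\mathbb E[Y;(1,1)]=0.81\,\theta$ for every $\zeta$. In each training regime, the interval containing $W$ is uniformly distributed. If the $N$ samples fall in distinct intervals, averaging over the orientations removes all dependence on $\theta$. The two averaged laws of the data thus differ by at most $N^2/M$ in total variation, and $M$ is arbitrary. $\square$
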